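\documentclass{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{An exact stability threshold for a platooned optimal velocity model with delayed distance feedback between platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The benefit of communication between vehicle platoons is usually assessed one coupling law at a time. In this paper, we find the best that any law can do in the platooned optimal velocity framework of Hui and Zhang. We allow every time-invariant law in which the target speed of a platoon leader is a function of distances between leaders, all received with one constant delay $t_d>0$, and which preserves the equilibrium speed function $V$. The law may be nonlinear, may vary periodically from platoon to platoon, and may look $r$ platoons ahead and any finite number behind. For platoons of size $N$, we prove that some such law is linearly stable at the steepest point of $V$ on arbitrarily long ring roads if and only if $rN>\kappa\max V'$. The constant $\kappa$ is a boundary derivative of a conformal map. It is asymptotic to $2\sqrt{t_d/a}$ for small delay, where $a$ is the sensitivity. Above the threshold, one law makes every solution of the nonlinear model converge to uniform flow, for every ring size and every mean headway with $V'>0$. Strictly below it, even nonperiodic laws with bounded gains and range amplify some disturbance by a power of the ring size. Finally, for linear stability with $r=1$ and up to the rounding of sizes to integers, the same threshold for the mean size can be approached without any backward link, by making the platoons unequal. Acceleration limits and collision avoidance are not considered.
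\\\\
Keywords: CAV platoon, communication range, delay, global stability, conformal mapping
\end{abstract}

\section{Introduction}

Connected and autonomous vehicles (CAVs) can travel in platoons, and the platoons can exchange information with one another. The links between platoons have a limited range and a delay. A designer therefore needs to know how large the platoons must be, given this range and delay, for uniform traffic to be stable. Car-following (CF) models give a precise setting for this question.

In the Optimal Velocity Model (OVM) of Bando et al.\ \cite{bando}, each vehicle relaxes toward a speed determined by its headway. Its stable region grows when a vehicle responds to several vehicles ahead \cite{lenz}, to the vehicle behind \cite{nakayama}, or to both \cite{hasebe}. Hui and Zhang introduced a platoon version in which all followers respond to their leader \cite{hz1}. They then coupled several platoons through their leaders \cite{hz2} and compared three communication levels: no connection, front connection and two-way connection. Their linear analysis and simulations show that size and connectivity help and that delay hurts. They do not address whether another law could make better use of the same links.

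Limits on performance have mostly been studied in terms of time headway. Darbha et al.\ \cite{darbha} derived headway bounds for identical linear controllers that use several predecessors, and Abolfazli et al.\ \cite{abolfazli} treated such controllers with communication delay. These controllers have a prescribed structure, and they also use speeds and accelerations. The closest work to our question is by Middleton and Braslavsky \cite{middleton}. They gave sufficient conditions for string instability of heterogeneous linear formations with limited forward and backward range.

Heterogeneity can itself be used for stabilization. Hayat et al.\ \cite{hayat} found the critical proportion of stable drivers in a mixture of given populations on a ring. Korbmacher and Tordeux \cite{korbmacher} minimized the total time gap of an undelayed linear model subject to the long-wave stability condition. Their optimum has one vehicle with a large gap, and they observe that such designs can lose stability at short wavelengths. Nonlinear stability has been studied with Lyapunov functions for specified connection structures, for example in \cite{zhangorosz}.

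We are not aware of a result that identifies the exact optimum over heterogeneous, nonlinear and bidirectional laws with delay. This paper gives one for the class suggested by the connected model of \cite{hz2}, in which a leader's target speed is a function of equally delayed distances between leaders. Let $\Lambda$ be the largest slope of the optimal velocity function and $r$ the forward range in platoons. We define a time $\kappa$, depending only on the sensitivity and the delay, and prove the following.
\begin{itemize}
\item A periodic design with mean platoon size $\bar N$ can be linearly stable at slope $\Lambda$ on arbitrarily long rings only if $r\bar N>\kappa\Lambda$, whatever its gains and backward range (Theorem \ref{thm:nec}).
\item If all platoons have size $N$ and $rN>\kappa\Lambda$, one law with finite backward range makes uniform flow globally attracting on every ring (Theorems \ref{thm:global} and \ref{thm:design}). Its weights are obtained from a conformal map.
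\item If $rN<\kappa\Lambda$, laws tailored to a single ring, with bounded gains and range, must amplify some disturbance by a power of the ring size (Theorem \ref{thm:finite}).
\item The plain front connection with unequal platoon sizes approaches the bound for $r=1$, in the sense of linear stability and when rounding to integer sizes is negligible (Theorem \ref{thm:sizes}). For this model, the result solves the problem of minimizing the mean time gap subject to stability at all wavelengths.
\end{itemize}

The proofs adapt several classical ideas. Testing the eigenvalues of a coupling matrix against a region of the plane is standard in formation control \cite{fax}. The lower bound combines the Bernstein--Walsh argument with the subharmonicity of spectra, which goes back to Vesentini; see \cite{ransford} for both. Exterior conformal maps are used in a similar way to design iterative linear solvers \cite{niethammer}. The global estimate uses a multiplier of Popov and Zames--Falb type \cite{zames}. The unequal sizes come from an electrostatic skeleton, which we construct by reflection, as Eremenko et al.\ \cite{eremenko} did for simplices.

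Section \ref{sec:models} defines the models, and Section \ref{sec:stab} states and proves the stability results. Section \ref{sec:num} evaluates the threshold for the parameters of \cite{hz2}. Section \ref{sec:concl} gives conclusions and open questions.

\section{Models for CAV platoons}\label{sec:models}

\subsection{General assumptions}

There are $m$ platoons on a single-lane ring road. The leader of platoon $i$ is at $x_i$, and platoon $i+1$ is ahead of platoon $i$. We write $\Delta_i=x_{i+1}-x_i$ for the distance between consecutive leaders, with indices modulo $m$. The number of headways in this distance, which is the size of the platoon ahead of leader $i$, is denoted by $N_i$. The mean headway is $h=\sum_i\Delta_i/\sum_iN_i$.

All vehicles have sensitivity $a>0$, and we put $\tau=1/a$. The optimal velocity function $V:\mathbb R\to\mathbb R$ is bounded and $C^1$. Its derivative is positive on an open interval $\I$, possibly unbounded, vanishes outside $\I$, and attains a maximum
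\[
\Lambda=\max V'.
\]
The cosine function of \cite{hz2} and the hyperbolic tangent of \cite{bando} both qualify. We always take $h\in\I$. In \emph{uniform flow}, every headway is $h$ and every speed is $V(h)$.

\subsection{Single platoon: the followers}

As in \cite{hz1,hz2}, the position $x$ of the $n$-th vehicle behind leader $i$ in its platoon satisfies
\begin{equation}\label{follower}
\ddot x=a\left[V\left(\frac{x_i-x}{n}\right)-\dot x\right].
\end{equation}

\subsection{Multi-platoon: general inter-connection}

Each leader receives the positions of $r\ge1$ leaders ahead and $b\ge0$ leaders behind, and obeys
\begin{equation}\label{law}
\ddot x_i(t)=a\Big[F_i\big(\Delta_{i-b}(t-t_d),\dots,\Delta_{i+r-1}(t-t_d)\big)-\dot x_i(t)\Big],
\end{equation}
where the delay $t_d>0$ is constant. The $F_i$ are arbitrary $C^1$ functions subject to
\begin{equation}\label{consistent}
F_i(N_{i-b}h,\dots,N_{i+r-1}h)=V(h)\qquad\text{for all }h\in\I.
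\end{equation}
This condition says that the law does not change the fundamental diagram.

A \emph{design} is a periodic sequence $(N_i,F_i)_{i\in\mathbb Z}$. We denote its period by $q$ and its mean platoon size by $\bar N$. It defines a model on every ring for which $q$ divides $m$. Uniform flow is \emph{linearly stable} if all characteristic roots of the linearization have negative real part, except for a simple root at zero that corresponds to translation along the road. A design is \emph{scalable at $h$} if uniform flow with headway $h$ is linearly stable for infinitely many $m$. The followers do not affect the leaders, and their roots solve $\tau s^2+s+V'(h)/n=0$. Hence only the leaders matter for linear stability.

\subsection{Multi-platoon: identical platoons and weights}

An important special case has $N_i=N$ and
\begin{equation}\label{uniform}
\ddot x_i(t)=a\left[\sum_{k=-b}^{r-1}w_kV\left(\frac{\Delta_{i+k}(t-t_d)}{N}\right)-\dot x_i(t)\right],\qquad \sum_kw_k=1,
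\end{equation}
with real weights of either sign. Its \emph{symbol} is $S(z)=(z-1)\sum_kw_kz^k$. The front connection of \cite{hz2} is $w_0=1$. Their two-way connection with equal delays is $w_0=1+p$, $w_{-1}=-p$.

\begin{remark}\label{rem:scope}
The class \eqref{law} excludes feedback of relative speeds or accelerations, controller memory, time-varying gains and unequal delays. It also excludes the no-connection model of \cite{hz2}, in which a leader senses the vehicle ahead without delay. Our lower bounds make no claim about these. As in the analytical part of \cite{hz2}, there are no acceleration limits or emergency braking. The convergence results concern the differential equations and do not assert that headways or speeds stay positive during a transient.
\end{remark}

\section{Stability analysis}\label{sec:stab}

Let $y_i$ be the deviation of leader $i$ from uniform flow. The linearization of \eqref{law} is
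\begin{equation}\label{linear}
\tau\ddot y+\dot y=Ay(t-t_d),\qquad (Ay)_i=\sum_{k=-b}^{r}\alpha_{ik}y_{i+k}.
\end{equation}
Choose numbers $n_i$, $i\in\mathbb Z$, with $n_{i+1}-n_i=N_i$. Translation invariance and the derivative of \eqref{consistent} give
\begin{equation}\label{moments}
\sum_k\alpha_{ik}=0,\qquad \sum_k\alpha_{ik}(n_{i+k}-n_i)=V'(h).
\end{equation}
The characteristic roots are the solutions of $f(s)=\lambda$ with $\lambda\in\spec A$, where
\begin{equation}\label{deff}
f(s)=s(1+\tau s)e^{t_ds},\qquad f'(s)=\big(1+(2\tau+t_d)s+\tau t_ds^2\big)e^{t_ds}.
\end{equation}
We use standard facts from potential theory \cite{ransford} and conformal mapping \cite{pommerenke}.

\subsection{The stability region and the constant $\kappa$}

For $\omega\ge0$ write $f(\ii\omega)=\ii\sigma(\omega)e^{\ii\varphi(\omega)}$, where
\[
\sigma(\omega)=\omega\sqrt{1+\tau^2\omega^2},\qquad \varphi(\omega)=\arctan(\tau\omega)+t_d\omega.
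\]
Both functions increase, and $\varphi$ is concave. Define $\omega_c$ by $\varphi(\omega_c)=\pi/2$ and put $\rho=\sigma(\omega_c)$. Then $\{f(\ii\omega):|\omega|\le\omega_c\}$ is a Jordan curve through $0$ and $-\rho$, symmetric about the real axis. Let $\Omega$ be its interior. The polar description shows that $\Omega$ lies in $\{\re\lambda<0,\ |\lambda|<\rho\}$, that $f(\ii\mathbb R)$ does not meet $\Omega$, and that
\begin{equation}\label{star}
t\lambda\in\Omega\qquad\text{for }\lambda\in\overline\Omega\setminus\{0\},\quad 0<t<1.
\end{equation}
Near zero the boundary is the analytic curve
\begin{equation}\label{nose}
\re\lambda=-(\tau+t_d)(\im\lambda)^2+O\big((\im\lambda)^4\big).
\end{equation}

\begin{lemma}\label{lem:region}
The region $\Omega$ has the following properties.
\begin{enumerate}[(i)]
\item It is convex.
\item If $\lambda\in\Omega$, all roots of $f(s)=\lambda$ have $\re s<0$. If $\lambda\notin\overline\Omega$, some root has $\re s>0$.
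\item For each $\lambda\in\Omega$, the function $\re\big[f'(s)/(f(s)-\lambda)\big]$ has a positive lower bound on $\re s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{deff}, $\arg f'(\ii\omega)$ increases strictly from zero. It equals
\[
\varphi(\omega)+\arg\left(1+\frac{\ii\tau\omega}{1+\ii\tau\omega}+\ii t_d\omega\right),
\]
which is less than $\pi$ for $0\le\omega\le\omega_c$. So the upper boundary is the graph of a concave function on $[-\rho,0]$.

(ii) Follow the roots of $f(s)=t\lambda$ for $0<t\le1$. A root with $\re s\ge0$ satisfies $|s|\le|f(s)|=t|\lambda|$. For small $t$ the only candidate is $s=t\lambda-(\tau+t_d)t^2\lambda^2+O(t^3)$. Its real part is negative if $\re\lambda<0$ and positive otherwise. A root at $\ii\omega\neq0$ is simple and moves with velocity $f/(tf')$. Since
\begin{equation}\label{logder}
\re\frac{f'(\ii\omega)}{f(\ii\omega)}=t_d+\frac{\tau}{1+\tau^2\omega^2}>0,
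\end{equation}
roots cross the imaginary axis only from left to right. If $\lambda\in\Omega$, no crossing occurs, by \eqref{star}. If $\lambda\notin\overline\Omega$, then either $\re\lambda\ge0$ or a crossing occurs at some $t<1$.

(iii) The function $Q(s)=(f(-s)-\bar\lambda)/(f(s)-\lambda)$ is analytic on $\re s\ge0$. It is bounded there, because $|f(-s)|\le|f(s)|$ and $|f(s)|\to\infty$. It has modulus one on the imaginary axis and tends to zero along the positive real axis. Hence $|Q|<1$ for $\re s>0$. By Hopf's lemma, the derivative of $\log|Q|$ with respect to $\re s$ is negative on the axis. That derivative is $-2\re[f'/(f-\lambda)]$. Since $f'/(f-\lambda)\to t_d$ as $|s|\to\infty$ in the closed half-plane, the minimum principle gives the claim.
\end{proof}

Thus a ring is linearly stable exactly when zero is an algebraically simple eigenvalue of $A$ and all other eigenvalues lie in $\Omega$.

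Let $\Phi$ be the conformal map of $\mathbb C\setminus\overline\Omega$ onto $\{|z|>1\}$ with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$, and let $\Psi=\Phi^{-1}$. These maps commute with complex conjugation and extend continuously to the boundaries. Moreover $\Phi$ extends conformally across the boundary near zero, and $\Phi(0)=1$. We define
\begin{equation}\label{kappa}
\kappa=\kappa(a,t_d)=\Phi'(0)>0.
\end{equation}
The Green function $g$ equals $\log|\Phi|$ outside $\Omega$ and zero on $\Omega$. It is continuous and subharmonic on $\mathbb C$.

\begin{lemma}\label{lem:kappa}
Put $G=g\circ f$. For $\re s>0$,
\begin{equation}\label{poisson}
G(s)=\re\left[t_ds+\frac2\pi\int_{\omega_c}^\infty\frac{s\,G(\ii\omega)}{s^2+\omega^2}\,d\omega\right].
\end{equation}
Furthermore
\begin{equation}\label{bounds}
t_d+\frac2\pi\left(\frac{\log4}{\omega_c}+\tau t_d\omega_c\right)\le\kappa\le t_d+\frac{8\arsinh1}{\pi\omega_c},
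\end{equation}
and $\kappa\sim2\sqrt{t_d/a}$ as $at_d\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:region}(ii) and the open mapping theorem, $f$ maps $\re s>0$ into $\mathbb C\setminus\overline\Omega$. So $G$ is positive and harmonic there, and it is continuous up to the axis. Its boundary values are even and vanish for $|\omega|\le\omega_c$, and $G(x)/x\to t_d$ as $x\to+\infty$. Formula \eqref{poisson} is therefore its Poisson representation. Dividing by $s$ and letting $s\downarrow0$ gives
\begin{equation}\label{bode}
\kappa=t_d+\frac2\pi\int_{\omega_c}^\infty\frac{G(\ii\omega)}{\omega^2}\,d\omega.
\end{equation}

For $0\le\omega\le\omega_c$ we have $\sigma/\rho\le\omega/\omega_c\le2\varphi/\pi\le\sin\varphi$. Hence $\overline\Omega$ lies in the closed disc with diameter $[-\rho,0]$. It also contains this diameter. Comparing Green functions gives
\[
\log(2|\lambda|/\rho-1)\le g(\lambda)\le2\arsinh\sqrt{|\lambda|/\rho}\qquad(|\lambda|\ge\rho).
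\]
For $\omega=u\omega_c$ with $u\ge1$ we have $u\le\sigma/\rho\le u^2$, so
\[
\log(\sigma/\rho)+\log(2-1/u)\le G(\ii\omega)\le2\arsinh u.
\]
Integration by parts gives $\int_{\omega_c}^\infty\omega^{-2}\log(\sigma/\rho)\,d\omega=1/\omega_c+\tau t_d\omega_c$. The integrals of $u^{-2}\log(2-1/u)$ and $u^{-2}\arsinh u$ over $[1,\infty)$ are $\log4-1$ and $2\arsinh1$. This proves \eqref{bounds}.

Finally, $t_d\omega_c\tan(t_d\omega_c)=at_d$. As $at_d\to0$ we get $\omega_c\sim\sqrt{a/t_d}$, and $f(\ii u\omega_c)/\rho\to-u^2$ locally uniformly in $u$. The set $\overline\Omega/\rho$ contains $[-1,0]$ and eventually lies inside any given ellipse with foci $-1$ and $0$. Its Green function therefore converges uniformly to that of the segment, and $G(\ii u\omega_c)\to2\arcosh u$ for $u\ge1$. By dominated convergence,
\[
\omega_c(\kappa-t_d)\to\frac4\pi\int_1^\infty\frac{\arcosh u}{u^2}\,du=2.
\]
Since $\omega_ct_d\to0$, the asymptotic formula follows.
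\end{proof}

\subsection{A limit for all designs}

The forward range enters through the following estimate.

\begin{lemma}\label{lem:growth}
Let $A(\eta)=\sum_{k=-b}^rA_ke^{k\eta}$, where the $A_k$ are square matrices, and let $\gamma(\eta)=\max\{g(\lambda):\lambda\in\spec A(\eta)\}$. Then
\[
\gamma(\eta)\le r\re\eta+\max_{\theta\in\mathbb R}\gamma(\ii\theta)\qquad(\re\eta\ge0).
\]
\end{lemma}

\begin{proof}
Outside a discrete set the eigenvalues are locally analytic, so $\gamma$ is locally a maximum of finitely many subharmonic functions. Being continuous, it is subharmonic everywhere. On $\re\eta\ge0$ we have $\|A(\eta)\|\le Ce^{r\re\eta}$, and $g(\lambda)\le\log^+|\lambda|+C$. So $\gamma(\eta)-r\re\eta$ is bounded above, and the Phragm\'en--Lindel\"of principle applies.
\end{proof}

\begin{theorem}\label{thm:nec}
If a design \eqref{law}, \eqref{consistent} with forward range $r$ and mean platoon size $\bar N$ is scalable at $h$, then
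\[
r\bar N>\kappa V'(h).
\]
\end{theorem}

\begin{proof}
On $q$-periodic sequences define
\begin{equation}\label{twist}
(A(\eta)y)_i=\sum_k\alpha_{ik}e^{k\eta}y_{i+k}.
\end{equation}
The matrices $A(\eta+2\pi\ii/q)$ and $A(\eta)$ are similar through a diagonal unitary matrix. By Fourier decomposition, the matrix of a ring with $m$ platoons is similar to the direct sum of the $A(2\pi\ii j/m)$, $0\le j<m/q$. Also $A(0)\one=0$, where $\one=(1,\dots,1)^T$. For a stable ring, zero is therefore a simple eigenvalue of $A(0)$, and every other eigenvalue of these blocks lies in $\Omega$. Since $m$ can be arbitrarily large, continuity gives $\spec A(\ii\theta)\subset\overline\Omega$ for all real $\theta$. By Lemma \ref{lem:growth},
\begin{equation}\label{bw}
g(\lambda)\le r\re\eta\qquad\text{for }\lambda\in\spec A(\eta),\quad\re\eta\ge0.
\end{equation}

Let $\lambda(\eta)$ be the analytic eigenvalue with $\lambda(0)=0$. Write $n_i=\bar Ni+\xi_i$, where $\xi$ is $q$-periodic. The second identity in \eqref{moments} becomes
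\[
\bar NA'(0)\one+A(0)\xi=V'(h)\one.
\]
Multiply by the left null vector $\ell$ of $A(0)$, normalized by $\ell\one=1$. This gives $\lambda'(0)=\ell A'(0)\one=V'(h)/\bar N$.

Using the continuation of $\Phi$ across zero, define the harmonic function
\[
\psi(\eta)=\log|\Phi(\lambda(\eta))|-r\re\eta
\]
on a small disc about zero. We have $\log|\Phi|\le g$ near zero, so \eqref{bw} shows that $\psi\le0$ on the right half of the disc. Also $\psi(0)=0$. If $\psi$ vanished identically, then $\lambda(\ii\theta)\in\partial\Omega$ for all small $\theta$. This is impossible, since $\lambda(2\pi\ii/m)\in\Omega$ for large stable rings. Hopf's lemma now gives
\[
0>\frac{\partial\psi}{\partial\re\eta}(0)=\frac{\kappa V'(h)}{\bar N}-r.\qedhere
\]
\end{proof}

\subsection{Attaining the limit in the nonlinear model}

We first show that, for the laws \eqref{uniform}, a linear test at the steepest slope controls disturbances of any size. Initial data consist of a continuous position history and arbitrary initial speeds.

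\begin{theorem}\label{thm:global}
Consider \eqref{uniform} and \eqref{follower} on a ring of $m$ platoons. Suppose that
\begin{equation}\label{test}
(\Lambda/N)S(z)\in\Omega\qquad\text{whenever }z^m=1,\ z\ne1.
\end{equation}
Then for every mean headway $h\in\I$, uniform flow is linearly stable, and along every solution all headways tend to $h$ and all speeds tend to $V(h)$.
\end{theorem}

\begin{proof}
The eigenvalues of $A$ are $V'(h)S(z)/N$ with $z^m=1$, so linear stability follows from \eqref{star}.

Put $e_i=\Delta_i/N-h$, $U(\xi)=V(h+\xi)-V(h)$ and $u_i=U(e_i)$. Then $\sum_ie_i=0$ and
\begin{equation}\label{error}
\tau\ddot e+\dot e=Bu(t-t_d),
\end{equation}
where $B$ is the circulant matrix with eigenvalues $S(z)/N$. Define $v$ by $\tau\dot v+v=u$ and $v(0)=0$. Since $u$ is bounded, so are $\dot e,\ddot e,\dot u,v,\dot v$ for $t\ge0$. Moreover $\dot e(t)-Bv(t-t_d)=O(\exp(-t/\tau))$ for $t\ge t_d$. We estimate
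\[
J(T)=\int_0^T\Big[\Lambda\,\dot e\cdot(2u-v+t_d\dot u)-\tau|\dot v|^2-t_d|\dot u|^2\Big]dt
\]
from both sides. Constants may depend on the ring and the solution, but not on $T$.

\emph{Lower bound.} Let $H$ be the inverse of $U$ on the interval $\I-h$. Each $v_i(t)$ is an average of values of $U$ that gives positive weight to $U(0)=0$. It therefore lies in the open interval on which $H$ is defined. Introduce the nonnegative functions
\[
W(e_i)=\int_0^{e_i}U(\xi)\,d\xi,\qquad E_i=\int_{H(v_i)}^{e_i}\big(U(\xi)-v_i\big)\,d\xi.
\]
Since $0\le U'\le\Lambda$, we have $\Lambda\dot e_i\dot u_i\ge\dot u_i^2$ and $\Lambda(u_i-v_i)(e_i-H(v_i))\ge(u_i-v_i)^2$. The second inequality gives
\[
\Lambda\dot E_i=\Lambda\dot e_i(u_i-v_i)-\Lambda\dot v_i\big(e_i-H(v_i)\big)\le\Lambda\dot e_i(u_i-v_i)-\tau\dot v_i^2.
\]
So the integrand of $J$ is at least the time derivative of $\Lambda\sum_i(W(e_i)+E_i)$. Hence $J(T)\ge-C$.

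\emph{Upper bound.} Multiply $u$ by a cutoff that equals one on $[1,T]$, is supported in $[0,T+1]$, and has derivative bounded independently of $T$. Call the result $\tilde u$, and let $\tilde v$ be the solution of $\tau\dot{\tilde v}+\tilde v=\tilde u$ that vanishes for $t\le0$. Replace $(u,v,\dot e)$ in the integrand by $(\tilde u,\tilde v,B\tilde v(\cdot-t_d))$. On $[0,T]$ each signal in the integrand changes by $O(\exp(-t/\tau))$. After $T$ the new signals are $O(\exp(-(t-T)/\tau))$. So $J(T)$ differs by a bounded amount from the new integral over $\mathbb R$, and $\int_0^T|\dot e|^2dt\le C+\int_{\mathbb R}|B\tilde v|^2dt$.

Diagonalize $B$ unitarily and apply Parseval's identity in time. Consider a mode on which $\Lambda B$ has eigenvalue $\lambda$, and let $\hat v$ be the corresponding transform of $\tilde v$ at $s=\ii\omega$. The transform of $\Lambda B\tilde v(\cdot-t_d)$ is $\lambda\exp(-t_ds)\hat v$. By \eqref{deff}, that of $2\tilde u-\tilde v+t_d\dot{\tilde u}$ is $\exp(-t_ds)f'(s)\hat v$. By \eqref{logder},
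\[
\tau\omega^2+t_d\omega^2(1+\tau^2\omega^2)=\re\big[\overline{f(s)}f'(s)\big].
\]
The mode therefore contributes the integral of
\[
-\re\big[\overline{(f(s)-\lambda)}\,f'(s)\big]\,|\hat v|^2.
\]
For the constant mode, $\lambda=0$ and this is nonpositive. For every other mode, $\lambda\in\Omega$ and $|f(s)-\lambda|\ge\dist(\lambda,\partial\Omega)$. Lemma \ref{lem:region}(iii) then bounds the expression above by a negative constant times $|\hat v|^2$. As $B$ vanishes on the constant mode, we obtain
\[
J(T)\le C-\delta\int_0^T|\dot e|^2dt\qquad\text{for some }\delta>0.
\]

\emph{Convergence of the leaders.} The two bounds show that $\dot e\in L^2(0,\infty)$. Both $\dot e$ and $\ddot e$ are Lipschitz for $t\ge t_d$, so both tend to zero. By \eqref{error}, $Bu\to0$. The kernel of $B$ consists of the constant vectors, so $u_i-u_j\to0$ for all $i,j$. Since $\sum_ie_i=0$, we have $\min_iu_i\le0\le\max_iu_i$. Hence $u\to0$, and $e\to0$ because $h\in\I$. Equation \eqref{uniform} now gives $\tau\ddot x_i+\dot x_i\to V(h)$, and so $\dot x_i\to V(h)$.

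\emph{Convergence of the followers.} For a vehicle obeying \eqref{follower}, put $\xi=(x_i-x)/n-h$. Then
\[
n(\tau\ddot\xi+\dot\xi)+U(\xi)=\tau\ddot x_i+\dot x_i-V(h)\to0.
\]
So $\dot\xi$ is bounded. At large times, $\xi+\tau\dot\xi$ moves toward zero whenever its modulus is large, so $\xi$ is bounded too. Every limit of time translates of $\xi$ is a bounded solution on $\mathbb R$ of the unforced equation. Along such a solution the energy $n\tau\dot\xi^2/2+W(\xi)$ has derivative $-n\dot\xi^2$. By the invariance principle, the solution tends to the unique equilibrium in both time directions, so its energy is identically zero. Hence $(\xi,\dot\xi)\to0$.
\end{proof}

It remains to choose the weights. The ideal symbol is a multiple of $\Psi(z^r)$, which has infinite backward range and runs along $\partial\Omega$. We shrink and truncate it.

\begin{theorem}\label{thm:design}
If $rN>\kappa\Lambda$, there are a finite $b$ and real weights $w_{-b},\dots,w_{r-1}$ with sum one such that $(\Lambda/N)S(z)\in\Omega$ for all $|z|=1$, $z\neq1$.
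\end{theorem}

\begin{proof}
The map $\Psi$ is analytic at $1$, with $\Psi(1)=0$ and $\Psi'(1)=1/\kappa$. So we can write
\[
\Psi(z)=\frac{z-1}{\kappa}+\frac{(z-1)^2}{z}X(z),
\]
where $X$ is analytic on $|z|>1$ and at infinity, and continuous up to the unit circle. The Fej\'er means $X_n$ of $X$ are real polynomials in $1/z$ and converge to $X$ uniformly on the circle. Let $\Psi_n$ be obtained by replacing $X$ with $X_n$. It is a real Laurent polynomial whose highest power is at most one, and
\[
\Psi_n(1)=0,\qquad\Psi_n'(1)=1/\kappa,\qquad|\Psi_n(z)-\Psi(z)|\le\|X_n-X\|_\infty|z-1|^2\quad(|z|=1).
\]

Choose $t\in(0,1)$ with $t(tr+1-t)/\kappa>\Lambda/N$. For $|z|=1$, $z\ne1$, the point $t\Psi(z)$ lies in $\Omega$ by \eqref{star}. We claim that
\[
\dist(t\Psi(z),\partial\Omega)\ge\delta|z-1|^2
\]
for some $\delta>0$. Away from $z=1$ this follows from compactness. Near $z=1$, the number $y=\im\Psi(z)$ has modulus comparable to $|z-1|$. By \eqref{nose}, $t\Psi(z)$ lies to the left of the boundary by $t(1-t)(\tau+t_d)y^2+O(y^4)$. The boundary is nearly vertical there, so the claim follows.

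We can therefore fix $n$ such that $t\Psi_n(z)\in\Omega$ for all $|z|=1$, $z\neq1$. Put
\[
S_0(z)=t\cdot t\Psi_n(z^r)+(1-t)\cdot t\Psi_n(z).
\]
For such $z$, this is a proper convex combination of a point of $\Omega\cup\{0\}$ and a point of $\Omega$, so it lies in $\Omega$. Also $S_0(1)=0$ and $S_0'(1)=t(tr+1-t)/\kappa>\Lambda/N$. Take $S=S_0/S_0'(1)$. Then $S(z)/(z-1)$ is a real Laurent polynomial with highest power at most $r-1$ and value one at $z=1$. Its coefficients are the weights. The inclusion follows from \eqref{star}.
\end{proof}

Theorems \ref{thm:nec}, \ref{thm:global} and \ref{thm:design} together give the main result.

\begin{corollary}\label{cor:main}
For platoons of identical size $N$ and forward range $r$, the following are equivalent.
\begin{enumerate}[(a)]
\item $rN>\kappa\Lambda$.
\item Some design \eqref{law}, \eqref{consistent}, with any period and any finite backward range, is scalable at a headway where $V'=\Lambda$.
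\item Some law \eqref{uniform}, chosen independently of $m$ and $h$, makes uniform flow linearly stable and globally attracting for every $m$ and every $h\in\I$.
\end{enumerate}
\end{corollary}

\begin{remark}
The quantity $1/V'(h)$ is the incremental time headway. Its infimum over scalable designs is thus exactly $\kappa/(rN)$. The backward range in (c) depends on the margin in (a), but not on the ring.
\end{remark}

\subsection{Laws designed for a single ring}

We now drop periodicity. Let $Y(t)$ be the matrix solution of \eqref{linear} with $Y(t)=0$ for $t\le0$ and $\tau\dot Y(0^+)=\mathrm{Id}$. A speed disturbance $\dot y(0^+)$ of uniform flow produces the displacements $y(t)=\tau Y(t)\dot y(0^+)$. Using the Euclidean operator norm, define the \emph{amplification}
\[
M=\sup_{t\ge0}\|Y(t)\|\in(0,\infty].
\]

\begin{theorem}\label{thm:finite}
Fix $a,t_d,N,r,b,K$ and $h$ with $rN<\kappa V'(h)$. There are $c,\beta>0$ such that, on every sufficiently large ring of $m$ platoons of size $N$, all laws \eqref{law}, \eqref{consistent} with $|\alpha_{ik}|\le K$ satisfy
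\[
M\ge c\,m^\beta.
\]
In contrast, when $rN>\kappa\Lambda$, the law of Theorem \ref{thm:design} has $M$ bounded independently of $m$ at each $h\in\I$.
\end{theorem}

\begin{proof}
We start with a geometric fact. There is $\alpha\in(1,2)$ such that each $\lambda$ with small $g(\lambda)>0$ can be written as
\begin{equation}\label{geom}
\lambda=f(s),\qquad \re s\ge c\,g(\lambda)^\alpha.
\end{equation}
Let $f(\ii\omega)$, $|\omega|\le\omega_c$, be the point of $\overline\Omega$ nearest to $\lambda$. Away from the corner $-\rho$, the vector $\lambda-f(\ii\omega)$ is a positive multiple of the outer normal $f'(\ii\omega)$. At the corner it lies in the cone spanned by $f'(\pm\ii\omega_c)$. This cone has opening less than $\pi$, so the vector makes a uniformly acute angle with one of the two normals. In either case, local inversion of $f$ gives a root with $\re s\ge c\dist(\lambda,\Omega)$. By convexity, $\overline\Omega$ contains a triangle of fixed shape and size with a vertex at the nearest point. The Green function of the exterior of this triangle dominates $g$. Hence $g(\lambda)\le C\dist(\lambda,\Omega)^{1/\alpha}$, where $\alpha\pi<2\pi$ is the angle of the exterior at that vertex. This proves \eqref{geom}.

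Assume $M<\infty$. The Laplace transform of $Y$ satisfies $(f(s)-A)e^{-t_ds}\hat Y(s)=\mathrm{Id}$ for $\re s>0$. Hence $\spec A\subset\overline\Omega$ and $\|(f(s)-A)^{-1}\|\le M/\re s$. Put
\[
c_0=V'(h)/N,\qquad\eta_0=m^{-1/2},\qquad\delta=g(c_0\eta_0)-r\eta_0\sim(\kappa c_0-r)m^{-1/2}.
\]
For large $m$, $\delta$ is small and positive. By \eqref{geom} and the maximum principle,
\[
\|(\lambda-A)^{-1}\|\le R:=CM\delta^{-\alpha}\qquad\text{whenever }g(\lambda)\ge\delta.
\]
It suffices to show that $R\ge cm$, for then the first assertion holds with $\beta=1-\alpha/2$.

Define $A(\eta)$ by \eqref{twist} with $q=m$. For $|\theta|\le\pi/m$ we have $\|A(\ii\theta)-A\|\le C_1/m$. If $RC_1/m>1/2$, we are done. Otherwise a Neumann series gives $\|(\lambda-A(\ii\theta))^{-1}\|\le2R$ whenever $g(\lambda)\ge\delta$. By unitary similarity this holds for all real $\theta$. Thus $\delta':=\max_\theta\gamma(\ii\theta)<\delta$, and Lemma \ref{lem:growth} shows that
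\[
Z(\eta)=\big(\Psi(e^{\delta+r\eta})-A(\eta)\big)^{-1}
\]
is analytic on $\re\eta\ge0$. Letting $\re\eta\to\infty$ in that lemma shows that the top coefficient $A_r$ has spectral radius at most $\Psi'(\infty)e^{\delta'}$. So $e^{-r\eta}Z(\eta)^{-1}$ tends to the invertible matrix $\Psi'(\infty)e^\delta-A_r$. Since $Z$ is $2\pi\ii$-periodic, it is bounded, and the maximum principle gives $\|Z(\eta_0)\|\le2R$. By the choice of $\delta$, $Z(\eta_0)^{-1}=c_0\eta_0-A(\eta_0)$. By \eqref{moments}, every entry of $(c_0\eta_0-A(\eta_0))\one$ is $O(\eta_0^2)=O(1/m)$. Hence $2R\ge cm$.

For the second assertion, $Y(t)$ is unitarily diagonalizable. Its eigenvalues have Laplace transforms $1/(s(1+\tau s)-\lambda e^{-t_ds})$, with $\lambda$ in a compact set $\mathcal K\subset\Omega\cup\{0\}$ independent of $m$. Given $\lambda_0\in\mathcal K$, choose $\varepsilon>0$ so that its poles lie in $\re s<-\varepsilon$, apart from the simple pole at zero if $\lambda_0=0$. For $\lambda\in\mathcal K$ near $\lambda_0$, move the inversion contour to $\re s=-\varepsilon$. The integral is uniformly bounded, since the transform is $O(|s|^{-2})$. At most one simple pole is crossed. It has a bounded residue and a nonpositive real part. Compactness of $\mathcal K$ completes the proof.
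\end{proof}

\subsection{Unequal platoons with front connection only}

Consider the front connection with arbitrary sizes,
\begin{equation}\label{front}
\ddot x_i(t)=a\left[V\left(\frac{\Delta_i(t-t_d)}{N_i}\right)-\dot x_i(t)\right].
\end{equation}
Theorem \ref{thm:nec} requires $\bar N>\kappa\Lambda$. This simple law already approaches that bound.

\begin{theorem}\label{thm:sizes}
For every $\varepsilon>0$ there is $\Lambda_0=\Lambda_0(a,t_d,\varepsilon)$ with the following property. If $\Lambda\ge\Lambda_0$, there is a periodic sequence of integer sizes with $\bar N\le(1+\varepsilon)\kappa\Lambda$ for which \eqref{front} is linearly stable at every $h\in\I$, on every ring made of whole periods.
\end{theorem}

\begin{proof}
The main task is to find a probability measure $\mu$, with compact support in $[1/\rho,\infty)$, such that
\begin{equation}\label{skeleton}
g(\lambda)=\int\log|1+T\lambda|\,d\mu(T)\qquad(\lambda\notin\Omega).
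\end{equation}
We obtain it by continuing $g$ harmonically into $\Omega$.

\emph{Step 1: coordinates in the upper half of $\Omega$.} For $\im s>0$ let
\[
\Theta(s)=\arg s+\arg(1+\tau s)+t_d\im s,
\]
with both arguments in $(0,\pi)$. This is a branch of $\arg f$. Since $\im(f'/f)<0$, it decreases strictly with $\re s$. For $0<y<\omega_c$ we have $\Theta(\ii y)<\pi<\Theta(-1/(2\tau)+\ii y)$. So there is a unique $x(y)\in(0,1/(2\tau))$ with $\Theta(-x(y)+\ii y)=\pi$, and $x(y)\to0$ as $y\to\omega_c$. In terms of $\xi=1/(2\tau)-x(y)>0$, the equation reads
\[
\xi^2+2\xi\,y\cot(t_dy)=y^2+\frac1{4\tau^2}.
\]
As $t_d\omega_c<\pi/2$, the function $y\cot(t_dy)$ is positive and decreasing. Hence $x'(y)\le0$. Letting $y\to0$ shows that $x(y)\to x_0$, where $-x_0$ is the zero of $f'$ nearest the origin. Put $\rho_0=-f(-x_0)>0$, and let $\Gamma$ be the curve $y\mapsto-x(y)+\ii y$.

Along $\Gamma$, $f$ is real and negative. Write $f'/f=p_1-\ii p_2$ with $p_2>0$. The derivative $(p_1-\ii p_2)(-x'+\ii)$ of $\log f$ along $\Gamma$ is real, so it equals $p_2(1+x'^2)>0$. Thus $f$ moves monotonically from $-\rho_0$ to $-\rho$ along $\Gamma$. Let $D$ be the domain bounded by $\Gamma$, $[-x_0,0]$ and $[0,\ii\omega_c]$. Then $f$ maps $\partial D$ bijectively onto the boundary of $\Omega^+=\Omega\cap\{\im\lambda>0\}$. By the argument principle, it maps $D$ conformally onto $\Omega^+$.

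We also need that $\Gamma$ lies in $|s|\le\omega_c$. If $s$ is in the second quadrant with $|s|=\omega_c$ and $\im s=y$, then
\[
\Theta(s)\ge\pi-\arcsin(y/\omega_c)+\varphi(y)\ge\pi,
\]
because $\varphi(y)\ge\pi y/(2\omega_c)\ge\arcsin(y/\omega_c)$. So $s$ lies on or to the left of $\Gamma$, as required.

\emph{Step 2: monotonicity of $G$.} Let $G_x$ and $G_y$ denote derivatives with respect to $\re s$ and $\im s$. Up to a constant, $g$ is the logarithmic potential of the equilibrium measure $\nu$ on $\partial\Omega$. For $\re s>0$, Lemma \ref{lem:region}(iii) and continuity in $\zeta$ give
\[
G_x(s)=\int\re\frac{f'(s)}{f(s)-\zeta}\,d\nu(\zeta)\ge0.
\]
Next let $s$ lie in the open first quadrant with $|s|\le\omega_c$. For $\omega\ge\omega_c$, the number $z=s^2/\omega^2$ has $\im z>0$ and $|z|\le1$. Hence
\[
\frac{\partial}{\partial y}\re\frac{s}{s^2+\omega^2}=-\frac1{\omega^2}\im\frac{1-z}{(1+z)^2}=\frac{(4-|1-z|^2)\im z}{\omega^2|1+z|^4}\ge0.
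\]
By \eqref{poisson}, $G_y(s)\ge0$.

\emph{Step 3: the measure.} Define $\tilde g=g$ outside $\Omega$,
\[
\tilde g(f(s))=-G(-\bar s)\qquad(s\in\overline D),
\]
and $\tilde g(\bar\lambda)=\tilde g(\lambda)$. This function is continuous. The odd reflection of $G$ across $(-\ii\omega_c,\ii\omega_c)$ is harmonic and symmetric under conjugation, and $f'\ne0$ on that segment and on $(-x_0,0]$. So $\tilde g$ is harmonic off $[-\rho,-\rho_0]$.

The inner normal of $D$ along $\Gamma$ has direction $(1,x'(y))$. By conformality, the upward derivative of $\tilde g$ at an interior point of $[-\rho,-\rho_0]$ is a positive multiple of
\[
(G_x-x'(y)G_y)\big(x(y)+\ii y\big).
\]
This is nonnegative by Steps 1 and 2. So $\tilde g$ is subharmonic across the open segment, and also at its endpoints by continuity. Since $\tilde g=\log|\lambda|+O(1)$ at infinity, the Riesz representation shows that $\tilde g$ is a constant plus the logarithmic potential of a probability measure on the segment. Using $\tilde g(0)=0$ and writing the points of the segment as $-1/T$, we obtain \eqref{skeleton}. Differentiating at $\lambda=0$ along the positive axis gives $\int T\,d\mu=\kappa$.

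\emph{Step 4: the sizes.} Let $t=1+\varepsilon/2$, and let $\mu_t$ be the image of $\mu$ under $T\mapsto tT$. Choose a compact interval $\mathcal T\subset(1/\rho,\infty)$ containing its support in the interior. The function
\[
k(T,\omega)=\omega^{-2}\log|1+Tf(\ii\omega)|
\]
extends continuously to $\mathcal T\times[0,\omega_c]$. Indeed, $-1/T\in\Omega$, and $|1+Tf(\ii\omega)|^2$ is even in $\omega$ with value one at zero. By \eqref{skeleton},
\[
\int k(T,\omega)\,d\mu_t(T)=\omega^{-2}g(tf(\ii\omega)).
\]
This is positive for $0<\omega\le\omega_c$ by \eqref{star}. By \eqref{nose}, it tends to $\kappa t(t-1)(\tau+t_d)>0$ as $\omega\to0$.

Approximate $\mu_t$ weakly by the uniform measure on points $T_1,\dots,T_q$ in the interior of $\mathcal T$. By uniform continuity of $k$, we can arrange that $\sum_ik(T_i,\omega)>0$ on $[0,\omega_c]$ and that $q^{-1}\sum_iT_i<(1+\varepsilon)\kappa$. Put $N_i=\lceil\Lambda T_i\rceil$. For large $\Lambda$, both inequalities remain true with $N_i/\Lambda$ in place of $T_i$. The polynomial
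\[
P(\lambda)=\prod_{i=1}^q\left(1+\frac{N_i\lambda}{\Lambda}\right)
\]
then has all its zeros in $\Omega$, and $|P|>1$ on $\partial\Omega\setminus\{0\}$. The maximum principle for $1/P$ gives $|P|>1$ outside $\Omega\cup\{0\}$.

The characteristic polynomial of $A$ for \eqref{front} is a constant multiple of $P(\Lambda\lambda/V'(h))^{m/q}-1$. By \eqref{star}, its zeros lie in $\Omega\cup\{0\}$. The zero at the origin is simple because $P'(0)>0$.
\end{proof}

\begin{remark}
The condition $\Lambda\ge\Lambda_0$ is used only for rounding. Suppose that the time gaps $T_i=N_i/V'(h)$ between leaders may be any positive numbers. Then Step 4 and the proof of Theorem \ref{thm:nec} show that the infimum of their mean, over scalable periodic patterns, is exactly $\kappa$.
\end{remark}

\section{Numerical examples}\label{sec:num}

The numbers in this section are evaluations of the formulas above. No simulation is involved, and no proof depends on them.

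\subsection{Front and two-way connections with identical platoons}

For the two-way law, $S(e^{\ii\theta})=-(1+2p)(1-\cos\theta)+\ii\sin\theta$. Its eigenvalues lie on an ellipse, which is a circle for $p=0$. The weights of Theorem \ref{thm:design} instead make the eigenvalue curve follow the whole boundary of $\Omega$. By \eqref{nose} and the mode $\theta=\pi$, stability of the two-way law on all rings requires
\begin{equation}\label{twoway}
(1+2p)N\ge2(\tau+t_d)V'(h)\qquad\text{and}\qquad2(1+2p)V'(h)<\rho N.
\end{equation}

For $p=0$ the first condition is also sufficient. If $T=N/V'(h)\ge2(\tau+t_d)$, then for $0<\omega\le\omega_c$,
\[
|1+Tf(\ii\omega)|^2=1-2T\sigma\sin\varphi+T^2\sigma^2>1,
\]
because $\sin\varphi<(\tau+t_d)\sigma$. So the disc $|1+T\lambda|\le1$ meets $\partial\Omega$ only at zero and lies in $\Omega\cup\{0\}$. The front connection with identical platoons therefore needs $N\ge2(1/a+t_d)\Lambda$. As $t_d\to0$ this threshold tends to $2\Lambda/a$, while the optimal threshold for $r=1$ tends to zero like $2\Lambda\sqrt{t_d/a}$.

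\subsection{Thresholds for different delays}

The simulations in \cite{hz2} use $a=0.6\,\mathrm s^{-1}$ and a headway at which $V'=\Lambda=(\pi/3)\,\mathrm s^{-1}$. Table \ref{tab} evaluates \eqref{bounds} for their four delays and one shorter delay.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$t_d$ (s) & $\omega_c$ (s$^{-1}$) & bounds on $\kappa\Lambda$ & least $N$, best law & least $N$, front law\\
\hline
0.05 & 3.45 & $[0.51,\ 0.74]$ & 1 & 4\\
0.35 & 1.27 & $[1.58,\ 2.23]$ & 2 or 3 & 5\\
0.8 & 0.80 & $[2.70,\ 3.77]$ & 3 or 4 & 6\\
1.2 & 0.63 & $[3.56,\ 4.98]$ & 4 or 5 & 7\\
1.6 & 0.53 & $[4.36,\ 6.12]$ & 5, 6 or 7 & 7\\
\hline
\end{tabular}
\caption{Smallest identical platoon size for stability on all rings, with $r=1$. The ranges come from using \eqref{bounds} in place of the exact value \eqref{kappa}.}
\label{tab}
\end{table}

The delay experiments in \cite{hz2} use $N=4$. At $t_d=0.35$\,s and $0.8$\,s, the table shows that this size admits a law with $r=1$ that is globally attracting on every ring. At $t_d=1.6$\,s, no design \eqref{law} with $N=4$ and $r=1$ is scalable at their headway, however many platoons behind it uses.

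\begin{remark}
Theorem 3.2 of \cite{hz2} gives the criterion $a>2V'/[(1+2p)(N-2t_dV')]$, derived to first order in the delay. It is not sufficient for the full delay equation, because it omits the second condition in \eqref{twoway}. With $N=4$, $t_d=0.8$\,s and $p=1$, its right side is about $0.30$, so it holds. But the mode $\theta=\pi$ has eigenvalue $-\pi/2$, while $\rho\approx1.34$. Every ring with an even number of platoons is therefore unstable.
\end{remark}

\section{Conclusions}\label{sec:concl}

For platoon leaders that respond to equally delayed distances, scalable stability is decided by the inequality $rN>\kappa\Lambda$. Nonlinear feedback, periodic differences between platoons and longer backward range cannot improve it. When it holds, identical platoons with suitable weights return to uniform flow from every initial state of the unconstrained model.

The result separates the roles of the communication resources. Forward range and platoon size enter only through their product. For small delay, the required product grows like the square root of the delay. Backward links allow identical platoons to reach the limit. For linear stability with $r=1$, unequal sizes can take their place, up to rounding.

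Several questions remain open. We have not determined how much backward range is needed for a given margin, or whether the unequal platoons of Theorem \ref{thm:sizes} are globally stable. It would also be useful to find the corresponding threshold with speed feedback or unequal delays, and under acceleration limits and collision constraints.

\end{document}
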